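\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[breaklinks,hidelinks]{hyperref}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Information leakage from uniform masks via random comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adding noise distributed uniformly over $[-\gamma, \gamma]$ to a secret
of magnitude at most $\beta < \gamma$ leaks at most $\beta/\gamma$ bits.
This sharp bound is the main theorem behind the floating-point
secure multiparty computations of Guo, Hannun, Knott, van der Maaten, Tygert,
and Zhu. The theorem has a proof of a few lines, with no differential entropy
and no calculus. As in classical dithered quantization, seeing the masked
secret is equivalent to learning how the secret compares with a random
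threshold. A comparison is worth at most one bit, and is worth nothing
unless the threshold lands in $[-\beta, \beta]$.
The same reasoning simplifies the analysis of Beaver squaring
and lowers its bound from $5/\gamma + 1/\gamma^2$ to $4/\gamma$,
in which the constant 4 is optimal.
\end{abstract}

\section{Introduction}

In the game of twenty questions, a question earns at most one bit,
and earns nothing when its answer is a foregone conclusion.
The present paper shows that this commonplace accounts for the bounds
on information leakage that Guo et al.~\cite{guo} establish
for secure multiparty computations with real numbers.
Their main result, Theorem~1 of~\cite{guo}, gives the worst-case leakage
from one uniformly distributed mask;
Theorem~3 of~\cite{guo} builds on it to bound the leakage
from an entire squaring protocol.
We prove the former at full strength, including the case of equality,
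and the latter with a smaller bound under a weaker hypothesis.

The proof of the main result in~\cite{guo} calculates the density
of the masked secret piece by piece, integrates to obtain
its differential entropy, merges the pieces by changes of variables,
and optimizes the resulting integrand.
An older route goes through the capacity of amplitude-limited channels:
as recounted by~\cite{stapmanns}, Oettli~\cite{oettli} exhibits
the optimal input for uniform noise of any width,
with optimality certified by calculating the density of the output
and checking the conditions of Smith~\cite{smith}.
The proof below evaluates no integral of the logarithm of a density
and needs no advance guess of the worst input.
Instead, it cuts an interval in two and swaps the pieces.
For squaring, four applications of the same swap replace
both the subadditivity theorem and the further lemma
on differential entropies used by~\cite{guo}.

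The swap is not new. It is the two-level case of subtractive dithering,
introduced by Roberts~\cite{roberts}, developed by Schuchman~\cite{schuchman}
and Ziv~\cite{ziv}, and studied for messages of a single bit
by~\cite{ben-basat}. Likewise, identity~(\ref{identity}) below
is the two-level case of an identity of Zamir and Feder~\cite{zamir-feder}
for the rate of a dithered quantizer, reviewed, for example,
by~\cite{agustsson-theis}. We derive both from scratch.
The contribution here is their use for bounding leakage,
together with the optimal constant for squaring.
Like the two theorems of~\cite{guo} just cited, our statements concern
exact real numbers; they say nothing about roundoff,
nor about collusion between the parties.

The remaining sections proceed as follows:
Section~\ref{smpc} recalls the protocol.
Section~\ref{leakage} states the bounds,
whose complete proofs occupy Appendices~\ref{maskproof}, \ref{squareproof},
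and~\ref{sharpproof}. Section~\ref{numex} tabulates a few values.
The proof of the main result, in Appendix~\ref{maskproof},
does not depend on the other appendices.

Throughout, entropy and mutual information are in bits,
and $\sgn(x)$ is $1$ for $x \ge 0$ and $-1$ for $x < 0$.

\section{Secure multiparty computations}
\label{smpc}

In the scheme of~\cite{guo}, two parties share a secret $X$
by holding $X-Y$ and $Y$, respectively, where $Y$ is a random mask.
To square $X$ by the method of Beaver~\cite{beaver},
they also receive shares of a random number $P$ and of its square,
masked by $Q$ and $T$. Table~\ref{ledger} lists everything the parties see.
The two entries in its last line add up to $(P + (X-P))^2 = X^2$.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{lll}
quantity & party 1 & party 2 \\\hline
shares of $X$ & $X-Y$ & $Y$ \\
shares of $P$ & $P-Q$ & $Q$ \\
shares of $P^2$ & $P^2-T$ & $T$ \\
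shares of $X-P$ & $(X-Y)-(P-Q)$ & $Y-Q$ \\
$X-P$, disclosed & $X-P$ & $X-P$ \\
shares of $X^2$ & $(P^2-T) + 2(P-Q)(X-P) + (X-P)^2/2$
& $T + 2Q(X-P) + (X-P)^2/2$
\end{tabular}
\end{center}
\caption{What each party sees while squaring $X$, following~\cite{guo}}
\label{ledger}
\end{table}

We write $L$ for the vector of all six entries in the column for party~1.
Because $X-Q = (X-P) + (P-Q)$, the vector $L$ determines,
and is determined by,
\begin{equation}
\label{view}
W = (X-Y,\; X-Q,\; X-P,\; P^2-T).
\end{equation}

\section{Information leakage}
\label{leakage}

This section states the bounds. Their proofs rely on three textbook
properties of the mutual information $I$, valid for arbitrary random vectors
$X$, $V$, and $U$ (discrete or not), as detailed, for example,
by~\cite{polyanskiy-wu}.
First, $I(X; V)$ is unchanged when $V$ is replaced with a random vector
that determines and is determined by $V$, almost surely.
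Second, independent observations add nothing:
\begin{equation}
\label{useless}
I(X;\, V,\, U) = I(X;\, V)
\quad \hbox{when $U$ is independent of $(X, V)$}.
\end{equation}
Third, for a random variable $B$ with values $\pm 1$, the chain rule reads
\begin{equation}
\label{chain}
I(X;\, V,\, B) = I(X;\, V) + H(B \mid V) - H(B \mid X,\, V).
\end{equation}
Here $H$ is the ordinary Shannon entropy, so $H(B \mid V)$ is an average,
over the values of $V$, of numbers between 0 and 1.

The following theorem, proven in Appendix~\ref{maskproof},
is Theorem~1 of~\cite{guo}.
\begin{theorem}
\label{mask}
Suppose that $0 < \beta < \gamma$, that $X$ is any random variable
with values in $[-\beta, \beta]$, and that $Y$ is uniform
on $[-\gamma, \gamma]$ and independent of $X$. Then,
\begin{equation}
\label{maskbound}
I(X;\, X+Y) \le \frac{\beta}{\gamma},
\end{equation}
with equality when $X$ takes the values $\beta$ and $-\beta$
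with probability $1/2$ each.
\end{theorem}

Theorem~\ref{mask} and~(\ref{useless}) take care of party~2,
whose observations amount to $X-P$ together with the independent variates
$Y$, $Q$, and $T$. The following theorem, proven in Appendix~\ref{squareproof},
takes care of party~1. It implies Theorem~3 of~\cite{guo},
which gives the bound $5/\gamma + 1/\gamma^2$ for $\gamma > 3$.
\begin{theorem}
\label{square}
Suppose that $\gamma > 1$, that $X$ takes values in $[-1, 1]$,
that $Y$, $P$, and $Q$ are uniform on $[-\gamma, \gamma]$,
that $T$ is uniform on $[-\gamma^2, \gamma^2]$,
and that all five are independent.
Then, the observations $L$ of party~1 in Table~\ref{ledger} satisfy
\begin{equation}
\label{squarebound}
I(X;\, L) \le \frac{4}{\gamma}.
\end{equation}
\end{theorem}

The following supplement, proven in Appendix~\ref{sharpproof},
shows that no constant less than 4 works for all large $\gamma$.
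\begin{theorem}
\label{sharp}
Suppose, in addition to the hypotheses of Theorem~\ref{square},
that $X$ takes the values $1$ and $-1$ with probability $1/2$ each. Then,
\begin{equation}
\label{exact}
I(X;\, L) = 1 - \left(1 - \frac{1}{\gamma}\right)^3
\left(1 - \frac{1}{\gamma} + \frac{1}{\gamma^2}\right)
\ge \frac{4}{\gamma} - \frac{7}{\gamma^2}.
\end{equation}
\end{theorem}

\section{Numerical examples}
\label{numex}

Table~\ref{values} evaluates the formulas above.
At the width $\gamma = 10^5$ that~\cite{guo} recommends for double precision,
(\ref{squarebound}) and~(\ref{exact}) determine the worst-case leakage
from a squaring to four significant digits.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
$\gamma$ & attained in~(\ref{exact}) & bound~(\ref{squarebound})
& bound of~\cite{guo} \\\hline
$10^1$ & $3.3661 \times 10^{-1}$ & $4 \times 10^{-1}$
& $5.1000 \times 10^{-1}$ \\
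$10^3$ & $3.9930 \times 10^{-3}$ & $4 \times 10^{-3}$
& $5.0010 \times 10^{-3}$ \\
$10^5$ & $3.9999 \times 10^{-5}$ & $4 \times 10^{-5}$
& $5.0000 \times 10^{-5}$
\end{tabular}
\end{center}
\caption{Bits leaked to party 1 by one squaring}
\label{values}
\end{table}

\appendix

\section{Proof of Theorem~\ref{mask}}
\label{maskproof}

We use $Y$ as a threshold rather than as a mask, defining
\begin{equation}
B = \sgn(X-Y) \quad \hbox{and} \quad Z = Y + \gamma B.
\end{equation}
Given $X = x$, passing from $Y$ to $Z$ cuts $[-\gamma, \gamma]$ at $x$
and translates the two pieces:
\begin{equation}
\label{swap}
[-\gamma,\, x] \to [0,\, x+\gamma]
\quad \hbox{and} \quad
(x,\, \gamma] \to (x-\gamma,\, 0].
\end{equation}
Thus, given $X = x$, the variate $Z$ is uniform on $[x-\gamma, x+\gamma]$,
so that $(X, Z)$ has the same distribution as $(X, X+Y)$.
Moreover, (\ref{swap}) shows that $Z$ almost surely determines
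$B = \sgn(Z)$ and $Y = Z - \gamma B$.
Since $Y$ is independent of $X$, while $X$ and $Y$ together determine $B$,
the chain rule~(\ref{chain}) yields
\begin{equation}
\label{identity}
I(X;\, X+Y) = I(X;\, Z) = I(X;\, Y,\, B) = H(B \mid Y).
\end{equation}
Given $Y = y$, the sign $B$ is constant if $|y| > \beta$,
and has entropy at most 1 otherwise. Hence,
\begin{equation}
\label{count}
H(B \mid Y) \le \Pr(|Y| \le \beta) = \frac{\beta}{\gamma}.
\end{equation}
If $X = \pm\beta$ with probability $1/2$ each, then $B = X/\beta$
is a fair coin for every $y$ with $|y| < \beta$,
and~(\ref{count}) is an equality.
This completes the proof of Theorem~\ref{mask}.

\section{Proof of Theorem~\ref{square}}
\label{squareproof}

We reveal the four entries of $W$ from~(\ref{view}) in order.
Each entry involves a mask ($Y$, $Q$, $P$, and $T$, respectively)
that appears in no earlier entry, so Lemma~\ref{step} below applies,
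with $V$ consisting of the earlier entries.
As $I(X; L) = I(X; W)$, it suffices to show that each entry
adds at most $1/\gamma$ bits.

For the first three entries, we take $S = X$ and $c = \gamma$,
with $U$ being $Y$, $Q$, and $P$ in turn.
The threshold $U$ by itself determines $\sgn(X-U)$ unless $|U| \le 1$,
an event of probability $1/\gamma$.

For the last entry, we take $S = P^2$, $c = \gamma^2$, and $U = T$.
Now $V$ includes $X-P$, and $|X-P|$ is within 1 of $|P|$.
Therefore, $V$ and $T$ determine $\sgn(P^2-T)$ unless
\begin{equation}
\label{close}
T \ge 0 \quad \hbox{and} \quad \Bigl|\, |X-P| - \sqrt{T} \,\Bigr| \le 1.
\end{equation}
The first condition has probability $1/2$. Given $X$ and $T \ge 0$,
the second confines $P$ to the two intervals of length 2
centered at $X \pm \sqrt{T}$.
So, (\ref{close}) has probability at most
$\frac{1}{2} \cdot \frac{4}{2\gamma} = \frac{1}{\gamma}$.
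Adding the four contributions yields~(\ref{squarebound}).

It remains to prove the lemma, which just repeats Appendix~\ref{maskproof}
in the presence of earlier observations.
\begin{lemma}
\label{step}
Suppose that $c > 0$, that $X$ and $S$ are random variables with $|S| \le c$,
that $V$ is a (possibly empty) random vector, and that $U$ is uniform
on $[-c, c]$ and independent of $(X, S, V)$.
Suppose also that $E$ is an event determined by $(V, U)$,
outside which $\sgn(S-U)$ coincides with a function of $(V, U)$. Then,
\begin{equation}
I(X;\, V,\, S-U) \le I(X;\, V) + \Pr(E).
\end{equation}
\end{lemma}

\begin{proof}
We set $B = \sgn(S-U)$ and $Z = U + cB$.
By~(\ref{swap}), with $S$ and $c$ in place of $x$ and $\gamma$,
the variate $Z$ almost surely determines $(U, B)$
and, given $(X, S, V)$, is uniform on $[S-c, S+c]$, as is $S-U$.
Combining this with~(\ref{chain}) and~(\ref{useless}) yields
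\begin{equation}
I(X;\, V,\, S-U) = I(X;\, V,\, Z) = I(X;\, V,\, U,\, B)
\le I(X;\, V) + H(B \mid V,\, U).
\end{equation}
Given $(V, U)$, the entropy of $B$ is 0 outside $E$ and at most 1 on $E$,
so $H(B \mid V,\, U) \le \Pr(E)$.
\end{proof}

\section{Proof of Theorem~\ref{sharp}}
\label{sharpproof}

Given $X = x$, the vector $W$ from~(\ref{view}) is uniform on the set
\begin{equation}
D_x = \Bigl\{ w \in \mathbb{R}^4 :\;
|w_j - x| \le \gamma \hbox{ for $j = 1, 2, 3$, and }
|w_4 - (w_3 - x)^2| \le \gamma^2 \Bigr\},
\end{equation}
whose volume is $16\gamma^5$ regardless of $x$.
By Bayes' Rule, $X$ remains a fair coin when $W$ lies in $D_1 \cap D_{-1}$;
otherwise, $W$ determines $X$. Thus,
\begin{equation}
\label{overlap}
I(X;\, L) = 1 - H(X \mid W)
= 1 - \frac{\operatorname{vol}(D_1 \cap D_{-1})}{16\gamma^5}.
\end{equation}
In the intersection, each of $w_1$, $w_2$, and $w_3$ ranges
over $[1-\gamma, \gamma-1]$, and then $w_4$ ranges over an interval
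of length $2\gamma^2 - 4|w_3|$, which is positive
because $\gamma^2 > 2(\gamma-1)$.
The average of $|w_3|$ over $[1-\gamma, \gamma-1]$ is $(\gamma-1)/2$, so
\begin{equation}
\label{volume}
\operatorname{vol}(D_1 \cap D_{-1}) = 16 (\gamma-1)^3 (\gamma^2 - \gamma + 1).
\end{equation}
Combining~(\ref{overlap}) and~(\ref{volume}) yields the equality
in~(\ref{exact}). Expanding the product gives
\begin{equation}
I(X;\, L) = \frac{4}{\gamma} - \frac{7}{\gamma^2}
+ \frac{7\gamma^2 - 4\gamma + 1}{\gamma^5},
\end{equation}
in which the last term is positive, completing the proof
of Theorem~\ref{sharp}.

\begin{thebibliography}{99}

\bibitem{agustsson-theis}
E.~Agustsson and L.~Theis (2020).
Universally quantized neural compression.
{\it Advances in Neural Information Processing Systems}, 33.
arXiv:2006.09952.

\bibitem{beaver}
D.~Beaver (1992).
Efficient multiparty protocols using circuit randomization.
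In {\it Advances in Cryptology, CRYPTO '91},
Lecture Notes in Computer Science 576, Springer, 420--432.

\bibitem{ben-basat}
R.~Ben-Basat, M.~Mitzenmacher, and S.~Vargaftik (2020).
How to send a real number using a single bit (and some shared randomness).
arXiv:2010.02331.

\bibitem{guo}
C.~Guo, A.~Hannun, B.~Knott, L.~van der Maaten, M.~Tygert, and R.~Zhu (2020).
Secure multiparty computations in floating-point arithmetic.
arXiv:2001.03192.

\bibitem{oettli}
W.~Oettli (1974).
Capacity-achieving input distributions for some amplitude-limited channels
with additive noise.
{\it IEEE Trans.\ Inform.\ Theory}, 20(3), 372--374.

\bibitem{polyanskiy-wu}
Y.~Polyanskiy and Y.~Wu (2025).
{\it Information Theory: From Coding to Learning}.
Cambridge University Press.

\bibitem{roberts}
L.~G.~Roberts (1962).
Picture coding using pseudo-random noise.
{\it IRE Trans.\ Inform.\ Theory}, 8(2), 145--154.

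\bibitem{schuchman}
L.~Schuchman (1964).
Dither signals and their effect on quantization noise.
{\it IEEE Trans.\ Commun.\ Technol.}, 12(4), 162--165.

\bibitem{smith}
J.~G.~Smith (1971).
The information capacity of amplitude- and variance-constrained
scalar Gaussian channels.
{\it Information and Control}, 18, 203--219.

\bibitem{stapmanns}
J.~Stapmanns, C.~Dias, L.~Eilers, and J.-P.~Pfister (2025).
Capacity-achieving input distribution of the additive uniform noise channel
with peak amplitude and cost constraint.
arXiv:2501.16145.

\bibitem{zamir-feder}
R.~Zamir and M.~Feder (1992).
On universal quantization by randomized uniform/lattice quantizers.
{\it IEEE Trans.\ Inform.\ Theory}, 38(2), 428--436.

\bibitem{ziv}
J.~Ziv (1985).
On universal quantization.
{\it IEEE Trans.\ Inform.\ Theory}, 31(3), 344--347.

\end{thebibliography}

\end{document}
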